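# Safe Policy Improvement with Green-Function Pseudo-Counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe policy improvement (SPI) learns a policy from a batch of data while guaranteeing that it is not much worse than the baseline that collected the data. Soft-SPIBB (Nadjahi et al., 2019) does so by limiting the policy change according to visit counts. On large state spaces, it replaces the counts by pseudo-counts built from a similarity between states. We ask which similarities keep it safe when similar states may have unrelated values. For kernel-averaged returns and state-independent baselines, they are exactly the Green functions of killed reversible Markov chains. With such a similarity and no sampling noise, no fixed point of Soft-SPIBB is worse than the baseline, however biased its value estimates are. For small budgets it even realizes half of the gain that it predicts, and this fraction is optimal. Every other similarity causes a loss that more data does not remove. With the hard threshold of SPIBB, only exact counts are safe. We then design an algorithm for arbitrary baselines and state spaces. Its finite-sample safety bound contains no approximation error and does not depend on the number of states or actions.

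## 1 Introduction

Batch Reinforcement Learning seeks a good policy from trajectories logged by an earlier one, the baseline. When mistakes are costly, the new policy should come with a guarantee relative to that baseline. This is the goal of Safe Policy Improvement (SPI).

SPIBB (Laroche et al., 2019) copies the baseline on the state-action pairs whose counts fall below a threshold. Soft-SPIBB (Nadjahi et al., 2019) replaces the threshold by a budget, under which the permitted change grows as the square root of the count. Continuous states are rarely visited twice, so Nadjahi et al. count each sample in proportion to its similarity with the queried state. On their helicopter task the similarity is $\max(0,1-5d(x,y))$, where $d$ is the Euclidean distance. They offer it as a heuristic, without a guarantee.

The obstacle is that a pseudo-count controls the noise of a local average but not its bias. The usual remedy is to assume that similar states behave alike, and to add the remaining bias to the admissible loss. Such an assumption is hard to check from a batch. We therefore ask: *for which similarities is Soft-SPIBB safe when nothing links the similarity to the environment?*

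Our contribution is a characterization of these similarities as Green functions (Theorems 1 and 2), together with a bound under sampling noise (Theorem 3). Some states may still receive a worse action, but the gains elsewhere always compensate. The proof uses the concavity of the square root, and the result is false for a hard threshold (Theorem 4). The same mechanism yields an algorithm, Pairwise-Soft-SPIBB, which is safe for every baseline on every state space (Theorem 5). Finally, we test concrete similarities. The helicopter formula can make Soft-SPIBB choose the wrong action in all states but one, and it becomes safe when $d$ is replaced by an ultrametric.

## 2 Background

### 2.1 Markov Decision Processes

An MDP has states $\mathcal X$, a finite action set $\mathcal A$, rewards bounded by $\pm R_{max}$ with mean $R(x,a)$, a discount $\gamma\in[0,1)$, and an initial distribution. We set $V_{max}=R_{max}/(1-\gamma)$. The expected return of a policy $\pi$ is $\rho(\pi)$, and its action-value function is $Q^\pi$. The baseline $\pi_b$ is known, and $\mu$ is its normalized discounted state occupancy.

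Until Section 3.2, $\mathcal X$ is finite, $\pi_b$ has full support, and unreachable states are discarded, so that $\mu>0$. The performance difference identity (Kakade and Langford, 2002) reads

$$\rho(\pi)-\rho(\pi_b)=\frac1{1-\gamma}\sum_x\mu(x)\sum_a\big(\pi(a|x)-\pi_b(a|x)\big)Q^\pi(x,a).\tag{1}$$

The baseline is *state-independent* if $\pi_b(a|x)=p_a$ for all $x$, as in a randomized trial.

### 2.2 Soft Baseline Bootstrapping with Pseudo-Counts

A policy is $(\pi_b,e,\epsilon)$-*constrained* if

$$\sum_a e(x,a)\,|\pi(a|x)-\pi_b(a|x)|\le\epsilon\quad\text{for all }x.$$

Given estimated action values, the *exact step* of Soft-SPIBB maximizes their mean under $\pi(\cdot|x)$ in every state, subject to this constraint.

**Definition 1.** A *similarity* on a set $\mathcal S$ is a symmetric function $k$ with $k(x,x)=1$ and $0\le k(x,y)<1$ for $x\ne y$.

The similarity is chosen first, and the MDP may be any MDP with $\mathcal X\subseteq\mathcal S$. We observe $n$ independent samples $(x_j,a_j,Y_j)$, with $x_j\sim\mu$ and $a_j\sim\pi_b(\cdot|x_j)$. The target $Y_j$ is an unbiased estimate of $Q^\pi(x_j,a_j)$ for the policy $\pi$ under evaluation. When $\gamma=0$ it is simply the reward. The pseudo-count, the average of the samples that it counts, and the error function are

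$$\widetilde N(x,a)=\sum_{j:a_j=a}k(x,x_j),\qquad \widehat Q(x,a)=\frac{\sum_{j:a_j=a}k(x,x_j)Y_j}{\widetilde N(x,a)},\qquad e=\frac c{\sqrt{\widetilde N}},$$

where $c>0$. If $\widetilde N(x,a)=0$, we set $\widehat Q(x,a)=0$ and $e(x,a)=\infty$, with $\infty\cdot0=0$.

To isolate the bias, we replace both sums by their expectations:

$$\bar N(x,a)=n\sum_yk(x,y)\mu(y)\pi_b(a|y),\qquad \bar Q^\pi(x,a)=\frac{n\sum_yk(x,y)\mu(y)\pi_b(a|y)Q^\pi(y,a)}{\bar N(x,a)}.$$

The *noise-free* algorithm uses $\bar Q^\pi$ and $\bar e=c/\sqrt{\bar N}$. A *fixed point* is a policy $\pi$ that solves the exact step for its own $\bar Q^\pi$. The bias $\bar Q^\pi-Q^\pi$ can be of order $V_{max}$.

Averages of this kind underlie kernel-based RL (Ormoneit and Sen, 2002), whose analysis relies on smoothness. Within SPI, Sharma et al. (2025) apply a count threshold to regions of a continuous space. Engelen et al. (2026, Theorem 4.3) extend SPIBB to abstractions, with an additional loss

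$$\frac{2\eta_R}{1-\gamma}+\frac{2\gamma\eta_P|\bar{\mathcal X}|R_{max}}{(1-\gamma)^2},\tag{2}$$

where $\bar{\mathcal X}$ is the abstract state space and $\eta_R,\eta_P$ bound the reward and transition errors of the abstraction. Closest in spirit to our work are Jaakkola et al. (1994) and Russo (2023). They show that incremental policy updates remain sound when true action values are averaged over the cells of a partition. Here the neighbourhoods overlap, and the update may be fully greedy. We do not rely on the tabular guarantees of Nadjahi et al., whose limitations are discussed by Scholl et al. (2022).

### 2.3 Green Functions

For a finite set $F\subseteq\mathcal S$, let $K_F=(k(x,y))_{x,y\in F}$.

**Definition 2.** A similarity is *Green* if every $K_F$ is invertible, and $L=K_F^{-1}$ has non-positive off-diagonal entries and non-negative row sums.

In this case $1=(LK_F)_{xx}\le L_{xx}$. Write $L=D(I-J)$, where $D$ is the diagonal of $L$. Then $J$ is substochastic and $I-J$ is invertible, so $J$ describes a reversible Markov chain that is eventually killed. Started at $x$, this chain visits $y$ on average $(I-J)^{-1}_{xy}=k(x,y)L_{yy}$ times. Hence $k(x,y)$ is the probability that it ever reaches $y$. The chain has no connection with the dynamics of the MDP. For $F=\mathcal X$, we denote its largest expected lifetime by

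$$\tau=\max_x\sum_yk(x,y)L_{yy}.$$

These matrices and their maximum principles are classical (Dellacherie et al., 2014). We use one result about them, due to Martínez et al. (1994). Let $K$ be symmetric and non-negative, with $K_{xz}\ge\min(K_{xy},K_{yz})$ for all $x,y,z$ and $K_{xx}>K_{xy}$ for $y\neq x$. Then $K$ has a diagonally dominant inverse with positive diagonal and non-positive off-diagonal entries. We call a similarity *ultrametric* if $k(x,z)\ge\min(k(x,y),k(y,z))$ for all $x,y,z$. Every ultrametric similarity is therefore Green.

## 3 Safe Policy Improvement with Green-Function Pseudo-Counts

The budget $\epsilon$ protects against noise, and it stops binding as the dataset grows. Protection against bias must therefore come from the similarity itself.

**Definition 3.** A similarity is *safe* if every noise-free fixed point satisfies $\rho(\pi)\ge\rho(\pi_b)$, for every finite MDP, every state-independent baseline, and all $n,c,\epsilon$.

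### 3.1 Theoretical safe policy improvement bounds

The first two theorems show that **a similarity is safe if and only if it is Green**. All proofs are in Appendix A. Let

$$\mathcal U=\{x:\ p_a\bar e(x,a)\ge\epsilon\text{ for all }a\}.$$

In these states the step is limited by the budget alone. For small $\epsilon$, we have $\mathcal U=\mathcal X$.

**Theorem 1.** *Let $k$ be Green and the baseline state-independent. In every finite MDP, noise-free fixed points exist, and each of them satisfies*

$$\rho(\pi)-\rho(\pi_b)\ \ge\ \frac1{2(1-\gamma)}\sum_{x\in\mathcal U}\mu(x)\sum_a\big(\pi(a|x)-p_a\big)\bar Q^\pi(x,a)\ \ge\ 0.$$

*The factor $1/2$ cannot be increased.*

**Remark 1.** When $\mathcal U=\mathcal X$, the middle term is half of the gain predicted by inserting the biased values $\bar Q^\pi$ into (1). The theorem does not assert that policy iteration converges. For $\gamma=0$, one step reaches a fixed point.

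**Theorem 2.** *Let $k$ not be Green. There exist $\zeta>0$, a finite MDP with two actions, deterministic rewards and $\gamma=0$, and a state-independent baseline, with the following property. For all $c,\epsilon>0$, the noise-free algorithm satisfies $\rho(\pi)=\rho(\pi_b)-\zeta$ once $n$ is large enough. The sampled algorithm does so with probability tending to one.*

**Remark 2.** For $\gamma=0$ and large $n$, the step is greedy for $\bar Q^\pi$, which depends on neither $\pi$ nor $p$. Letting $p$ concentrate on one action gives a statement about treatment choice. The greedy rule of a noise-free kernel average is at least as good as the best single action, in every finite contextual bandit, if and only if the similarity is Green.

Sampling noise costs a term proportional to $\epsilon$.

**Theorem 3.** *Let $k$ be Green and the baseline state-independent. Let $\pi$ solve the exact step for $\widehat Q$ and $e$. Suppose that, at every state-action pair,*

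$$|\widehat Q-\bar Q^\pi|\le eV_{max}\qquad\text{and}\qquad|1/e-1/\bar e|\le1/2.\tag{3}$$

*Then*

$$\rho(\pi)-\rho(\pi_b)\ge-(4\tau+1)\frac{\epsilon V_{max}}{1-\gamma}.$$

*If $\gamma=0$ and $c=4\sqrt{\log(4|\mathcal X||\mathcal A|/\delta)}$, then (3) holds with probability at least $1-\delta$, for every $n$.*

Condition (3) compares the estimate with its biased limit $\bar Q^\pi$, and says nothing about $Q^\pi$. Exact counts have $\tau=1$. In general, some dependence on the similarity is unavoidable for the exact step.

**Proposition 1.** *Fix $\epsilon>0$ and $\delta\in(0,1)$, and take $c$ as in Theorem 3. There is a sequence of instances with Green similarities, a uniform baseline, $\gamma=0$ and $R_{max}=1$, on which the exact step loses at least $0.003$ with probability tending to one.*

Theorem 1 uses a soft budget, a state-independent baseline and unbiased targets. If any one of these is dropped, only exact counts remain safe.

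**Theorem 4.** *Suppose that $k(x,y)>0$ for some $x\ne y$. In each of the following cases, there is an MDP with two states and two actions on which the noise-free algorithm is strictly worse than the baseline, for arbitrarily large $n$:*

*(a) the budget is replaced by the SPIBB rule, which freezes the pairs with $\bar N<N_\wedge$, for any sufficiently large $N_\wedge$ and a suitable $n$;*

*(b) the baseline may depend on the state;*

*(c) $\gamma>0$, and the values are fitted to the one-step targets $r+\gamma\sum_{a'}\pi(a'|x')Q(x',a')$.*

**Remark 3.** Case (a) separates soft from hard bootstrapping. Under a Green similarity, every pseudo-count is superharmonic for the chain $J$. The square root preserves this property and a threshold destroys it.

### 3.2 Algorithms

By Theorem 4(b) and Proposition 1, the exact step has to be modified to obtain a uniform guarantee for general baselines. We now allow any measurable state space, any measurable similarity and any known baseline.

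**Pairwise-Soft-SPIBB:** Probability moves between each pair of actions in proportion to $\pi_b(a|x)\pi_b(a'|x)$, as in imitation dynamics (Schlag, 1998). Its direction is decided by a kernel sum that carries the same weight, which removes the confounding behind Theorem 4(b). The sum is clipped at the budget, so that one sample has little influence.

The policy is built backwards in time, as in Bagnell et al. (2003), from per-decision importance-weighted returns (Precup et al., 2000). We take $e=\widetilde N^{-1/2}$, the error function of the helicopter experiment, and $\alpha=\min\{1,(1-\gamma)/(2\gamma)\}$, with $\alpha=1$ if $\gamma=0$.

---

**Pseudo-code 1: Pairwise-Soft-SPIBB**

**Input:** $\pi_b$, $k$, $\epsilon$, and $T$ independent batches of $n$ independent complete baseline trajectories.

Set $\pi_t=\pi_b$ for $t\ge T$. For $t=T-1,\dots,0$:

1. Let $(x_j,a_j)$ be the pair at time $t$ in trajectory $j$ of batch $t$. Compute $\widetilde N$ and $e$ from these pairs.
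2. Writing $(X_s,A_s,r_s)_{s\ge0}$ for that trajectory, set
$$Y_j=\sum_{s\ge t}\gamma^{s-t}r_s\prod_{i=t+1}^s\frac{\pi_i(A_i|X_i)}{\pi_b(A_i|X_i)}.$$
3. For all actions $a,a'$, set
$$z_j^{aa'}=\big(\pi_b(a'|x_j)\mathbf 1_{a_j=a}-\pi_b(a|x_j)\mathbf 1_{a_j=a'}\big)\frac{Y_j}{2V_{max}},\qquad u^{aa'}(x)=\sum_jk(x,x_j)z_j^{aa'}.$$
4. Let $\theta^{aa'}(x)$ be $\epsilon u^{aa'}(x)$ clipped to $[-B^{aa'}(x),B^{aa'}(x)]$, where
$$B^{aa'}(x)=\min\Big\{\alpha,\ \frac{\epsilon}{e(x,a)+e(x,a')}\Big\}.$$
5. Set $\pi_t(a|x)=\pi_b(a|x)\big(1+\sum_{a'}\pi_b(a'|x)\theta^{aa'}(x)\big)$.

**Return** the policy $\pi$ that follows $\pi_t$ at time $t$.

---

The estimated gain of step $t$ can be computed from the batch:

$$\widehat G_t=\frac1n\sum_j\Big(\frac{\pi_t(a_j|x_j)}{\pi_b(a_j|x_j)}-1\Big)Y_j.$$

**Theorem 5.** *Let $k$ be Green. For every MDP and every baseline, each $\pi_t$ is a $(\pi_b,e,\epsilon)$-constrained policy, and $\widehat G_t\ge0$ on every dataset. With probability at least $1-\delta$,*

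$$\rho(\pi)-\rho(\pi_b)\ \ge\ \sum_{t<T}\gamma^t\widehat G_t-C\,\frac{\epsilon V_{max}}{1-\gamma}\,\log(3n)\log\frac{3T}\delta,$$

*where $C$ is a universal constant. Moreover, $\mathbb E[\rho(\pi)]\ge\rho(\pi_b)-4\epsilon V_{max}/(1-\gamma)$. All of this remains true if $k(x,y)$ is replaced by $k(\phi(x),\phi(y))$ for a fixed measurable map $\phi:\mathcal X\to\mathcal S$.*

**Remark 4.** The last sentence covers abstractions of any quality. In contrast with (2), the bound contains neither an abstraction error nor a number of states, and the baseline need not be a function of the abstract state. In exchange, the algorithm needs whole trajectories, returns a time-dependent policy, and multiplies each baseline probability by a factor in $[1-\alpha,1+\alpha]$.

**Remark 5.** The step does not vanish as the dataset grows. Take a finite MDP with $\gamma=0$, exact counts, no tied actions and a fixed $\epsilon$. As $n\to\infty$, $\pi_0$ tends to the policy that draws two actions from the baseline and plays the better one.

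**Remark 6.** The Green property is used only to prove $\widehat G_t\ge0$. With another similarity, one can check this sign and discard the update when it is negative. A Green similarity never requires it.

**Complexity Analysis:** Take $h$ nested partitions, the finest one into singletons. Let $k(x,y)$ be the total weight of the levels at which $x$ and $y$ share a cell, for positive weights summing to one. This similarity is ultrametric. Given the targets, the cell totals of a batch cost $\mathcal O(nh|\mathcal A|)$ operations, after which $\pi_t(\cdot|x)$ costs $\mathcal O(h|\mathcal A|^2)$ at any state.

## 4 Evaluation of Similarities

### 4.1 Standard similarities

**Proposition 2.**

*(i) The similarity $\exp(-|x-y|)$ on $\mathbb R$ is Green.*

*(ii) A Green similarity satisfies $k(x,z)\ge k(x,y)k(y,z)$. In particular, Gaussian similarities on Euclidean spaces are not Green.*

*(iii) For a metric $d$, the similarity $\max(0,1-\lambda d)$ is Green for every $\lambda>0$ if and only if $d$ is an ultrametric.*

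The helicopter formula can thus be kept in any dimension, provided that the distance is changed. For example, let $d(x,y)$ be the side of the smallest half-open dyadic cube containing two distinct points $x,y\in[0,1)^4$.

### 4.2 Helicopter similarity

With the Euclidean distance, the loss can be almost maximal. Place states $1,\dots,q$ on a line at spacing $1/10$. Neighbours then have similarity $1/2$, and other distinct states have similarity $0$.

Let $\gamma=0$ and $\mu(i)\propto i^2$. Action 1 pays $1$ in even states, action 2 pays $1$ in odd states, and all other rewards are $0$. The uniform baseline earns $1/2$. For $i<q$, the estimated advantage of action 1 over action 2 has the sign of

$$(-1)^i\Big(i^2-\frac{(i-1)^2+(i+1)^2}2\Big)=-(-1)^i,$$

which is the wrong sign. With enough data, Soft-SPIBB is therefore right in state $q$ only. It earns $q^2/\sum_ii^2<3/q$.

For $q=11$, the states fit in a unit segment and the return is $11/46$. By Remark 2, every Green similarity earns at least $13/23$ on the same instance. This example concerns kernel averages, and says nothing about the neural network results reported by Nadjahi et al.

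## 5 Conclusion

We asked which pseudo-counts keep Soft-SPIBB safe without any smoothness assumption. For kernel-averaged returns and state-independent baselines, they are those built from Green functions, whereas hard bootstrapping tolerates only exact counts. A pairwise, clipped step extends the guarantee to all baselines and state spaces at finite sample sizes. Two points remain open for the exact step: the optimal dependence on $\tau$, and a batch evaluation method that ensures (3) when $\gamma>0$.

## A Proofs

### A.1 Preliminaries

In this subsection $k$ is Green, $F$ is finite, $K=K_F$, and $L=K^{-1}=D(I-J)$. Matrices act coordinatewise on vector-valued functions.

Lemma 1 is the classical fact that concave non-decreasing functions of potentials are superharmonic. When $H_x$ does not depend on $x$, Lemma 2 is a discrete form of an inequality of Brezis and Strauss (1973). Together, they allow the feasible step to vary with the pseudo-count. The factor $1/2$ in Theorem 1 is related to the inequalities for powers of potentials of Grigor'yan and Verbitsky (2020).

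**Lemma 1.** *Let $m=Kw$ with $w:F\to[0,\infty)^q$. Let $\varphi:[0,\infty)^q\to[0,\infty)$ be concave and non-decreasing in each coordinate. Then, for every $y\in F$,*

$$\sum_xL_{yx}\varphi(m(x))\ \ge\ L_{yy}\big[\varphi(m(y))-\varphi((Jm)(y))\big]\ \ge\ 0.$$

*Proof.* Consider the random vector equal to $m(x)$ with probability $J_{yx}$, and to $0$ with the remaining probability. Jensen's inequality and $\varphi(0)\ge0$ give $\sum_xJ_{yx}\varphi(m(x))\le\varphi((Jm)(y))$, which proves the first inequality. Since $Lm=w$, we have $(Jm)(y)=m(y)-w(y)/L_{yy}\le m(y)$, which proves the second. ∎

**Lemma 2.** *Let $u=K\nu$ with $\nu:F\to\mathbb R^d$. For each $x$, let $H_x:\mathbb R^d\to\mathbb R$ vanish at $0$, and let $\Phi(x)\in\mathbb R^d$ and $\xi_x\ge0$ satisfy*

$$\langle\Phi(x),u(x)-v\rangle\ge H_x(u(x))-H_x(v)-\xi_x\quad\text{for all }v.\tag{4}$$

*Then*

$$\sum_x\langle\Phi(x),\nu(x)\rangle\ \ge\ \sum_y\sum_xL_{yx}H_x(u(y))-\sum_xL_{xx}\xi_x.$$

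*Proof.* Average (4) over $v$, taken equal to $u(y)$ with probability $J_{xy}$ and to $0$ with the remaining probability:

$$\langle\Phi(x),u(x)-(Ju)(x)\rangle\ge H_x(u(x))-\sum_yJ_{xy}H_x(u(y))-\xi_x.$$

Multiplying by $L_{xx}$ gives $\langle\Phi(x),\nu(x)\rangle\ge\sum_yL_{xy}H_x(u(y))-L_{xx}\xi_x$. Sum over $x$ and use the symmetry of $L$. ∎

### A.2 Error Bounds

We prove the last sentence of Theorem 3. Rescale the rewards so that $V_{max}=1$. Let $\ell=\log(4|\mathcal X||\mathcal A|/\delta)$, so that $c=4\sqrt\ell$. Since $\gamma=0$, $\bar Q=\bar Q^\pi$ does not depend on $\pi$. Fix $(x,a)$ and set

$$w_j=k(x,x_j)\mathbf 1_{a_j=a}\in[0,1],\qquad S=\sum_jw_j(Y_j-\bar Q)=\widetilde N\,(\widehat Q-\bar Q).$$

The terms of $S$ are independent, centred and bounded by $2$. Their total variance is at most $n\mathbb E[w_1(Y_1-\bar Q)^2]\le n\mathbb E[w_1Y_1^2]\le\bar N$. The variance of $\widetilde N$ is also at most $\bar N$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$, all pairs satisfy

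$$|\widetilde N-\bar N|\le\sqrt{2\bar N\ell}+\tfrac23\ell,\qquad|S|\le\sqrt{2\bar N\ell}+\tfrac43\ell.$$

The first bound gives $\widetilde N\le(\sqrt{\bar N}+\sqrt\ell)^2$ and $(\sqrt{\bar N}-\sqrt{\ell/2})^2\le\widetilde N+7\ell/6$. Hence $|\sqrt{\widetilde N}-\sqrt{\bar N}|\le2\sqrt\ell$, which is the second half of (3).

It follows that $|S|\le\sqrt{2\widetilde N\ell}+5\ell$. This is at most $4\sqrt{\widetilde N\ell}$ if $\widetilde N\ge4\ell$. Otherwise, $|S|\le2\widetilde N\le4\sqrt{\widetilde N\ell}$. This proves the first half of (3). ∎

### A.3 Proof of Theorem 1

*Existence.* The constrained policies form a non-empty compact convex set, and $\bar Q^\pi$ is continuous in $\pi$. The map from $\pi$ to the set of solutions of the exact step therefore has non-empty convex values and a closed graph. Kakutani's theorem gives a fixed point.

*Safety.* Let $\pi$ be a fixed point and take $F=\mathcal X$. Set

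$$m=K\mu,\qquad\nu(x)=\mu(x)Q^\pi(x,\cdot),\qquad u=K\nu,\qquad\Delta(x)=\pi(\cdot|x)-p.$$

Since the baseline is state-independent, $\bar N(x,a)=np_am(x)$ and $\bar Q^\pi(x,\cdot)=u(x)/m(x)$. The feasible changes at $x$ form the set $\mathcal C(m(x))$, where

$$\mathcal C(t)=\Big\{\Delta\in\mathbb R^{\mathcal A}:\ \sum_a\Delta_a=0,\quad\Delta\ge-p,\quad\sum_a\frac{|\Delta_a|}{\sqrt{p_a}}\le\frac\epsilon c\sqrt{nt}\Big\}.$$

Let $h(v,t)=\max_{\Delta\in\mathcal C(t)}\langle\Delta,v\rangle$. The sets $\mathcal C(t)$ contain $0$ and increase with $t$. The set $\{(\Delta,t):\Delta\in\mathcal C(t)\}$ is convex, because the square root is concave. Thus $h(v,\cdot)$ is non-negative, non-decreasing and concave.

Put $H_x(v)=h(v,m(x))$. We have $\langle\Delta(x),v\rangle\le H_x(v)$ for all $v$, with equality at $v=u(x)$ because $\pi$ is a fixed point. So (4) holds with $\Phi=\Delta$ and $\xi=0$. By (1), Lemma 2, and Lemma 1 applied for each $y$ to $\varphi=h(u(y),\cdot)$,

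$$(1-\gamma)\big(\rho(\pi)-\rho(\pi_b)\big)\ge\sum_yL_{yy}\Big[h\big(u(y),m(y)\big)-h\Big(u(y),m(y)-\frac{\mu(y)}{L_{yy}}\Big)\Big],\tag{5}$$

and every term of this sum is non-negative.

Let $y\in\mathcal U$ and $t\le m(y)$. The last constraint of $\mathcal C(t)$ gives $|\Delta_a|\le\epsilon/\bar e(y,a)\le p_a$, so the constraint $\Delta\ge-p$ is redundant. Hence $h(v,t)=h(v,m(y))\sqrt{t/m(y)}$. Since $1-\sqrt{1-s}\ge s/2$ on $[0,1]$, the term of $y$ in (5) is at least

$$\frac{\mu(y)}{2m(y)}\,h\big(u(y),m(y)\big)=\frac{\mu(y)}2\langle\Delta(y),\bar Q^\pi(y,\cdot)\rangle\ge0.$$

This proves both inequalities.

*Optimality of $1/2$.* Take disjoint sets $F_1,\dots,F_q$ of $M$ states each, and $\eta\in(0,1)$. For distinct $x\in F_i$ and $y\in F_j$, let $k(x,y)=\eta^{\max(i,j)}$. This similarity is ultrametric, hence Green.

Take $\gamma=0$, two actions and the uniform baseline. The only non-zero reward is $R(o,1)=1$, at one state $o\in F_1$. For small $\epsilon$, we have $\mathcal U=\mathcal X$, and each state $x$ moves a mass proportional to $\sqrt{m(x)}$ to action 1. The ratio of the true gain to the predicted gain is then

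$$\sqrt{m(o)}\Big/\sum_x\frac{\mu(x)k(x,o)}{\sqrt{m(x)}}.$$

This ratio is unchanged when $\mu$ is rescaled, so we may spread a mass $\eta^{-i}$ uniformly on $F_i$. Let $M\to\infty$ and then $\eta\to0$. On $F_i$, $m$ tends to $q-i+1$, while $\sum_{x\in F_i}\mu(x)k(x,o)$ tends to $1$. The ratio tends to $\sqrt q/\sum_{i=1}^qi^{-1/2}$, whose limit as $q\to\infty$ is $1/2$. ∎

### A.4 Proof of Theorem 2

Consider the following property of $k$:

$$\sum_{x:\,(K_F\nu)(x)>0}\nu(x)\ge0\quad\text{for every finite }F\text{ and every }\nu\text{ such that }K_F\nu\text{ has no zero entry}.\tag{6}$$

We first show that (6) implies that $k$ is Green. This is a variant of the classical characterization by maximum principles.

*Invertibility.* Suppose that some $K_F$ is singular, and take $F$ minimal. By minimality, every non-zero null vector has full support. The null space is therefore a line $\mathbb Rz$, and the range of $K_F$ is $z^\perp$. Definition 1 forces $|F|\ge3$, so we may assume that $z(x),z(y)>0$ for two distinct states.

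Let $u(y)=-t$ and $u=-1$ outside $\{x,y\}$, and choose $u(x)$ so that $u\perp z$. For large $t$, $u$ is positive at $x$ and negative elsewhere. The solutions of $K_F\nu=u$ form a line of direction $z$, so one of them has $\nu(x)<0$. This contradicts (6).

*Signs.* Apply (6) to $\nu=Lu$, where $L=K_F^{-1}$. For $x\neq y$, take $u(y)=-1$, $u(x)=t$ and $u=-t$ elsewhere. Letting $t\downarrow0$ gives $L_{xy}\le0$. Next take $u(y)=1$ and $u=t$ elsewhere. Letting $t\downarrow0$ gives $\sum_xL_{xy}\ge0$. Since $L$ is symmetric, $k$ is Green.

*The instance.* If $k$ is not Green, some $F$ and $\nu$ violate (6). Scale $\nu$ so that $\|\nu\|_\infty\le R_{max}$, and let $F_+=\{K_F\nu>0\}$. Take $\gamma=0$, $\mu$ uniform on $F$, $R(x,1)=\nu(x)$ and $R(x,2)=0$. For every state-independent baseline, the greedy policy for $\bar Q^\pi$ plays action 1 exactly on $F_+$. Its gain is

$$\frac1{|F|}\Big(\sum_{x\in F_+}\nu(x)-p_1\sum_{x\in F}\nu(x)\Big).$$

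Fix $p_1>0$ small enough for this to be a negative number $-\zeta$. For large $n$, $\sum_a\bar e(x,a)\le\epsilon$ in every state, so the exact step is greedy. By the law of large numbers, $e\to0$ and $\widehat Q\to\bar Q^\pi$. As $K_F\nu$ has no zero entry, the sampled algorithm returns the same policy with probability tending to one. ∎

### A.5 Proof of Theorem 3

We keep the notation of A.3. Fix $x$, and let $\widehat{\mathcal C}$ and $\bar{\mathcal C}$ be the sets of feasible changes under $e$ and $\bar e$.

*Each point of either set is within $\ell_1$ distance $\epsilon$ of the other set.* Let $s$ and $s'$ be the two vectors of inverse errors, in either order, so that $|s_a-s'_a|\le1/2$. Given a change $\Delta$ feasible for $s$, multiply each non-zero $\Delta_a$ by $\min(1,s'_a/s_a)$. The result meets the budget for $s'$, and it has moved by at most $\sum_a|\Delta_a|/(2s_a)\le\epsilon/2$. Its sum is therefore at most $\epsilon/2$ in absolute value. Shrinking the coordinates that have the sign of this sum restores a zero sum, at a further cost of at most $\epsilon/2$. Shrinking coordinates towards zero preserves the other constraints.

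*Near-optimality.* Let $\Phi(x)\in\bar{\mathcal C}$ be within $\epsilon$ of $\Delta(x)$. Let $\Delta^*$ maximize $\langle\cdot,\bar Q^\pi\rangle$ on $\bar{\mathcal C}$, and let $\Delta'\in\widehat{\mathcal C}$ be within $\epsilon$ of $\Delta^*$. By (3), the linear forms $\langle\cdot,\widehat Q\rangle$ and $\langle\cdot,\bar Q^\pi\rangle$ differ by at most $\epsilon V_{max}$ on $\widehat{\mathcal C}$. Since $|\bar Q^\pi|\le V_{max}$, we obtain at state $x$

$$\langle\Phi,\bar Q^\pi\rangle\ge\langle\Delta,\widehat Q\rangle-2\epsilon V_{max}\ge\langle\Delta',\widehat Q\rangle-2\epsilon V_{max}\ge\langle\Delta^*,\bar Q^\pi\rangle-4\epsilon V_{max}.$$

Multiplying by $m(x)$ shows that (4) holds with $\xi_x=4\epsilon V_{max}m(x)$. Lemmas 2 and 1 give

$$\sum_x\langle\Phi(x),\nu(x)\rangle\ge-4\epsilon V_{max}\sum_y\mu(y)\sum_xk(y,x)L_{xx}\ge-4\tau\epsilon V_{max}.$$

Replacing $\Phi$ by $\Delta$ changes the left side by at most $\epsilon V_{max}$. Identity (1) and A.2 complete the proof. ∎

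### A.6 Proof of Proposition 1

Take $2n$ equally likely states, two actions, and the ultrametric similarity $k(x,y)=\eta=n^{-3/4}$ for $x\ne y$. Action 2 pays $0$. In half of the states, action 1 pays $1$ with probability $1/3$ and $-1/4$ otherwise, with mean $1/6$. In the other half, these rewards are negated. A deterministic choice thus gains $\pm1/12$ over the baseline in each state.

With probability tending to one, all pseudo-counts exceed $\eta n/3$. Since $c=\mathcal O(\sqrt{\log n})$, the step is then greedy. Let $S_x$ be the sum of the rewards observed at $x$, and let $S=\sum_xS_x$. The decision at $x$ follows the sign of $(1-\eta)S_x+\eta S$. The variable $S$ is a sum of $n$ i.i.d. centred terms whose law does not depend on $n$. Hence $\eta S\to0$ in probability, and $\mathbb P(S=0)\to0$.

The number of samples of action 1 at a given state is asymptotically Poisson with mean $1/4$. The proportions of states described below concentrate around their means, because one sample affects at most two states.

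- The states with no such sample all take the same action. They are asymptotically balanced between the two halves, so their contribution vanishes.
- The states with one such sample have proportion $\frac14\exp(-1/4)$. They follow the sign of that sample, which is wrong for two thirds of them.
- The remaining states have proportion $1-\frac54\exp(-1/4)$.

Up to a term vanishing in probability, the gain is at most $\frac1{12}\big(1-\frac43\exp(-1/4)\big)<-0.003$. ∎

### A.7 Proof of Theorem 4

Let $\mathcal X=\{x,y\}$ and $\eta=k(x,y)\in(0,1)$.

*(a)* Take $\gamma=0$, the uniform baseline and $\mu=(2/3,1/3)$. Then $m(x)=(2+\eta)/3$ exceeds $m(y)=(1+2\eta)/3$. For every large $N_\wedge$, some $n$ satisfies $nm(y)/2<N_\wedge\le nm(x)/2$. State $y$ is then frozen and state $x$ is free.

Let $R(x,1)=-\eta/4$, $R(y,1)=1$ and $R(\cdot,2)=0$. The estimated value of action 1 at $x$ has the sign of $-\eta/6+\eta/3>0$. The algorithm selects it and loses $\eta/12$.

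*(b)* Take $\gamma=0$, $\mu$ uniform, and $\pi_b(1|x)=\pi_b(2|y)=1-\beta$ with $\beta=\eta/4$. Let $R(x,1)=1/2$ and $R(y,2)=1$, the other rewards being $0$. Then

$$\bar Q^\pi(x,2)=\frac{\eta(1-\beta)}{\beta+\eta(1-\beta)}>\frac12\ge\bar Q^\pi(x,1).$$

For large $n$, the algorithm plays action 2 at $x$ and earns at most $1/2$. The baseline earns $\frac34(1-\beta)>9/16$.

*(c)* From either state, action 1 leads to $x$ and action 2 leads to $y$. The initial distribution and the baseline are uniform, hence so is $\mu$. Let $f(x)=0$ and $f(y)=1$, and set

$$R(s,1)=f(s)-\gamma\eta,\qquad R(s,2)=f(s)-\gamma.$$

The reward at time $t$ equals $f(X_t)-\gamma f(X_{t+1})-\gamma\eta\mathbf 1_{A_t=1}$. By telescoping, $\rho(\pi)=\frac12-\gamma\eta\,\mathbb E_\pi\sum_t\gamma^t\mathbf 1_{A_t=1}$.

The kernel average of $f$ is $\bar f(x)=\eta/(1+\eta)$ and $\bar f(y)=1/(1+\eta)$. For large $n$ the step is greedy. With $V=\max_aQ(\cdot,a)$, the fitted values are the unique solution of the contractive system

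$$Q(s,1)=\bar f(s)-\gamma\eta+\gamma V(x),\qquad Q(s,2)=\bar f(s)-\gamma+\gamma V(y).$$

It follows that $V(y)-V(x)=(1-\eta)/(1+\eta)$, and that

$$Q(s,1)-Q(s,2)=\frac{2\gamma\eta}{1+\eta}-\gamma\eta>0.$$

The algorithm always plays action 1 and loses $\gamma\eta/(2(1-\gamma))$. ∎

### A.8 Proof of Theorem 5

We use the following result. Suppose that a function $f_S$ is computed from an i.i.d. sample $S=(Z_1,\dots,Z_n)$, that $|f_S|\le M$, and that replacing one sample point changes $f_S$ by at most $\beta$ in supremum norm. Let $\Gamma=\mathbb E_Zf_S(Z)-\frac1n\sum_jf_S(Z_j)$, where $Z$ is an independent copy of $Z_1$. Exchanging $Z$ and $Z_j$ shows that $|\mathbb E\Gamma|\le\beta$ (Bousquet and Elisseeff, 2002). By Bousquet et al. (2020), applied to $f_S+M$, with probability at least $1-\delta$,

$$|\Gamma|\le C_0\Big(\beta\log(3n)\log\frac3\delta+M\sqrt{\frac{\log(3/\delta)}n}\Big),\tag{7}$$

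where $C_0$ is a universal constant.

*Feasibility.* We have $\theta^{aa'}=-\theta^{a'a}$ and $|\theta^{aa'}|\le\alpha\le1$. Thus $\pi_t$ is a policy and $\pi_t\le(1+\alpha)\pi_b$. Since $\gamma(1+\alpha)\le(1+\gamma)/2$, we get $|Y_j|\le2V_{max}$ and $|z_j^{aa'}|\le1$. In every state, summing over unordered pairs of distinct actions,

$$\sum_ae(x,a)|\pi_t(a|x)-\pi_b(a|x)|\le\sum_{\{a,a'\}}\pi_b(a|x)\pi_b(a'|x)\big(e(x,a)+e(x,a')\big)|\theta^{aa'}(x)|\le\epsilon.$$

*The estimated gain is non-negative.* By antisymmetry,

$$\widehat G_t=\frac{2V_{max}}n\sum_{\{a,a'\}}\sum_jz_j^{aa'}\theta^{aa'}(x_j).$$

Fix a pair and drop it from the notation. Let $F$ be the set of sampled states and $\nu(x)=\sum_{j:x_j=x}z_j$, so that $u=K_F\nu$ on $F$. Likewise, $(\widetilde N(\cdot,a),\widetilde N(\cdot,a'))=K_Fw$, where $w\ge0$ holds the exact counts. Define

$$g(s,s')=\frac{ss'}{s+s'}=\min_{\lambda\in[0,1]}\big(\lambda^2s+(1-\lambda)^2s'\big),\qquad g(0,0)=0.$$

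The second expression shows that $g$ is concave, non-decreasing, $1$-Lipschitz in supremum norm, and at most $\min(s,s')$. Therefore

$$B(x)=\min\Big\{\alpha,\ \epsilon\,g\Big(\sqrt{\widetilde N(x,a)},\sqrt{\widetilde N(x,a')}\Big)\Big\}$$

is a concave non-decreasing function of the two pseudo-counts. Let

$$H_x(v)=\max_{|\vartheta|\le B(x)}\Big(\vartheta v-\frac{\vartheta^2}{2\epsilon}\Big).$$

Then $H_x(0)=0$, and $\theta(x)$ is the maximizer at $v=u(x)$. So (4) holds with $\Phi=\theta$ and $\xi=0$. For fixed $v$, the maximum is a non-negative, non-decreasing and concave function of $B(x)$, hence of the pseudo-counts. Lemmas 2 and 1 give

$$\sum_jz_j\theta(x_j)=\sum_{x\in F}\nu(x)\theta(x)\ge0.$$

With a feature map, $u$, $B$ and $\theta$ depend on $x$ only through $\phi(x)$, and the same argument applies to $F=\{\phi(x_j)\}_j$.

*Stability.* Condition on the batches after $t$, which fixes $\pi_{t+1},\pi_{t+2},\dots$ Let $Q_t(x,a)$ be the value of playing $a$ in $x$ and then following these policies. Let $\mu_t$ be the law of the state at time $t$ under the baseline. The triples $(x_j,a_j,Y_j)$ are i.i.d., with $x_j\sim\mu_t$. Since $\pi_i\le(1+\alpha)\pi_b$ for all $i$, importance weighting gives $\mathbb E[Y_j|x_j,a_j]=Q_t(x_j,a_j)$. For $|Y|\le2V_{max}$, set

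$$f_S(x,a,Y)=Y\sum_{a'}\pi_b(a'|x)\theta^{aa'}(x).$$

Its empirical mean is $\widehat G_t$, and its mean on an independent triple is

$$G_t=\mathbb E_{x\sim\mu_t}\sum_a\big(\pi_t(a|x)-\pi_b(a|x)\big)Q_t(x,a).$$

Replacing one triple changes $u(x)$ by at most $2$. It changes each pseudo-count, and hence its square root, by at most $1$, so it changes $B(x)$ by at most $\epsilon$. As $\theta$ is the median of $-B$, $\epsilon u$ and $B$, it changes by at most $2\epsilon$. Also, $|\theta|\le\epsilon\sqrt n$. We may therefore take

$$\beta=4\epsilon V_{max},\qquad M=2\epsilon V_{max}\sqrt n.$$

This gives $\mathbb EG_t\ge\mathbb E\widehat G_t-4\epsilon V_{max}\ge-4\epsilon V_{max}$. By (7) and a union bound, with probability at least $1-\delta$,

$$G_t\ge\widehat G_t-C\epsilon V_{max}\log(3n)\log(3T/\delta)\quad\text{for all }t<T.$$

*Summation.* Let $\pi^{(t)}$ follow the baseline before time $t$, and $\pi_s$ at each time $s\ge t$. Then $\pi^{(0)}=\pi$, $\pi^{(T)}=\pi_b$, and $\rho(\pi^{(t)})-\rho(\pi^{(t+1)})=\gamma^tG_t$. Summing over $t<T$ proves both bounds. ∎
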